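\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{Assumption}{Assumption}
\begin{document}

\begin{center}
{\Large\textbf{On convergence rates in a spatial semi-functional linear
regression model: a short proof and a correction}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Bouka, Pambo Bello and Nkiet state two theorems
on spatial semi-functional linear regression with derivatives: rates for the
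empirical covariance operators, and bias and variance bounds for a local
linear estimator of the trend. We treat both with one moment inequality and
the normal equations of ridge regression. The first theorem is proved in
full, without its logarithms and without its eigenvalue condition. The
second is false as printed, as we show by counterexamples. We recover both
of its bounds, in sharper form, under conditions on which the original proof
already relies.

\section{Introduction}

The functional linear model \cite{CFS} explains a real response by a random
curve. Mas and Pumo \cite{MP} brought in the derivative of the curve as a
second regressor, together with a doubly penalized moment estimator, and
\cite{BDN} carried their method over to spatial data. Bouka, Pambo Bello and
Nkiet \cite{BPN} then added a nonparametric spatial trend; a related model is
used for testing in \cite{BNMN}. We know of no proof of the two theorems of
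\cite{BPN} other than the one given there. Our comments refer to the arXiv
text, not to the later journal version, which we have not seen.

Let $G=L^2[0,1]$, and let $H$ be the Sobolev space with inner product
$\ip fg_H=\ip fg_G+\ip{f'}{g'}_G$. The observations are
\begin{equation}\label{model}
Y_i=\ip{\phi}{X_i}_H+\ip{\gamma}{X_i'}_G+r(t_i)+\epsilon_i,\qquad
i\in\mathcal I_\n=\prod_{k=1}^d\{1,\dots,n_k\},
\end{equation}
where $t_i=(i_k/(n_k+1))_{k\le d}$. The two fields $(X_i)$ and
$(\epsilon_i)$ are centered and independent of each other, every $X_i$ is
distributed as $X$, and the responses have bounded second moments. In
\cite{BPN} the $Y_i$ are also said to be identically distributed. Read
literally, this makes $r$ constant; we allow that case but do not impose it.

Section \ref{s2} recalls the estimators and rewrites them as ridge
regressions. The results are stated in Section \ref{s3}. Section \ref{s4}
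shows why the second theorem of \cite{BPN} must be amended, and Section
\ref{s5} compares the two approaches. All proofs are collected in Section
\ref{s6}.

\section{Estimation}\label{s2}

Put $N=n_1\cdots n_d$ and $V_i=(X_i,X_i')\in H\times G$. Let $(c_i)$ be the
uniform probability weights on $\prod_k\{2,\dots,n_k\}$, so that
$0\le c_i\le2^d/N$. With $(x\otimes y)z=\ip xz\,y$, the six empirical moments
of \cite{BPN} are the blocks of
\[
\cC_\n=\frac1N\sum_iV_i\otimes V_i=
\begin{pmatrix}\Gamma_\n&\Gamma_\n'\\ \Gamma_\n'^*&\Gamma_\n''\end{pmatrix},
\qquad
\cD_\n=\sum_ic_iY_iV_i=\begin{pmatrix}\Delta_\n\\ \Delta_\n'\end{pmatrix}.
\]
Their expectations are written without the index $\n$. In particular
$\cD=\cC b_0$, where $b_0=(\phi,\gamma)$. For penalties $w=w_\n$ and
$\psi=\psi_\n$ in $(0,1]$, the slope estimators are
\begin{align*}
\widehat\phi&=\big[\Gamma_\n-\Gamma_\n'(\Gamma_\n''+w)^{-1}\Gamma_\n'^*+\psi\big]^{-1}
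\big[\Delta_\n-\Gamma_\n'(\Gamma_\n''+w)^{-1}\Delta_\n'\big],\\
\widehat\gamma&=\big[\Gamma_\n''-\Gamma_\n'^*(\Gamma_\n+w)^{-1}\Gamma_\n'+\psi\big]^{-1}
\big[\Delta_\n'-\Gamma_\n'^*(\Gamma_\n+w)^{-1}\Delta_\n\big].
\end{align*}
Given a kernel $K\ge0$ and a bandwidth $h$, the estimate $\widehat r(s)$ is
the intercept in the least squares regression of
$T_i=Y_i-\ip{(\widehat\phi,\widehat\gamma)}{V_i}$ on $t_i-s$, with weights
$K((t_i-s)/h)$.

Now let $P$ be the projection of $H\times G$ onto one of its two factors, let
$Q=I-P$, and set
\begin{equation}\label{ridge}
R=\psi P+wQ,\qquad \widehat b=(\cC_\n+R)^{-1}\cD_\n,\qquad b=(\cC+R)^{-1}\cD .
\end{equation}
Eliminating $Q\widehat b$ from the system $(\cC_\n+R)\widehat b=\cD_\n$ gives
exactly the formulas above: $P\widehat b$ is $(\widehat\phi,0)$ for one
choice of $P$ and $(0,\widehat\gamma)$ for the other. We denote the
corresponding nonrandom values of $Pb$ by $(\bar\phi,0)$ and
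$(0,\bar\gamma)$, and we put
\[
\mu=\min(w,\psi),\qquad \kappa=1+\|\bar\gamma\|_G^2 .
\]

\section{Assumptions and results}\label{s3}

The assumptions are numbered as in \cite{BPN}. Limits are taken as
$\min_kn_k\to\infty$, and $\lesssim$ hides constants that do not depend on
$\n,h,w,\psi,s$. We write $D:H\to G$ for differentiation, and use the maximum
norm on $\Z^d$ and $\R^d$.

\begin{Assumption}\label{a1}
For some $\beta>d/4$, $r$ is bounded and H\"older of order $\min(\beta,1)$,
with a bounded gradient if $\beta>1$.
\end{Assumption}
\begin{Assumption}\label{a2}
$\Gamma$ and $\Gamma''$ are injective.
\end{Assumption}
\begin{Assumption}\label{a3}
$\phi+D^*\gamma\ne0$.
\end{Assumption}
\begin{Assumption}\label{a4}
$\phi$ and $\gamma$ lie in the ranges of $\Gamma^{1/2}$ and
$(\Gamma'')^{1/2}$, respectively.
\end{Assumption}
\begin{Assumption}\label{a5}
$\alpha_{1,\infty}(m)=O(m^{-\theta})$, where $\alpha_{1,\infty}(m)$ is the
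supremum of $|\p(A\cap B)-\p(A)\p(B)|$ over all $i$, $A\in\sigma(X_i,Y_i)$
and $B\in\sigma(X_j,Y_j:\|j-i\|\ge m)$.
\end{Assumption}
\begin{Assumption}\label{a6}
$\|X\|_H$ is almost surely bounded by a constant.
\end{Assumption}
\begin{Assumption}\label{a7}
$\E(\epsilon_i\epsilon_j)=\sigma^2e^{-a\|i-j\|}$ for some $a,\sigma>0$.
\end{Assumption}
\begin{Assumption}\label{a8}
$K$ is a symmetric Lipschitz probability density with support $[-1,1]^d$,
whose covariance matrix is a multiple of the identity.
\end{Assumption}

\begin{theorem}\label{t1}
Let Assumptions \ref{a5} and \ref{a6} hold with $\theta>2d$. For each of the
six blocks $\Lambda_\n$ of $\cC_\n$ and $\cD_\n$, and each $\tau>0$,
\[
\p(\|\Lambda_\n-\Lambda\|_\infty>\tau)\lesssim\frac1{\tau^2N},\qquad
\big(\E\|\Lambda_\n-\Lambda\|_{\mathcal{HS}}^2\big)^{1/2}\lesssim\frac1{\sqrt N}.
\]
These are the operator and Hilbert--Schmidt norms; for $\Delta_\n$ and
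$\Delta_\n'$ both mean the norm of $H$ or $G$.
\end{theorem}

This contains the first theorem of \cite{BPN}, which assumes geometric decay
of the singular values of $\Lambda$ and has an extra factor $\log N$ in both
bounds.

The second theorem of \cite{BPN} assumes Assumptions \ref{a1}--\ref{a8} with
$\theta>2(d+1)$, that $w,\psi\to0$, and that
\begin{gather}
h\to0,\qquad h\min_kn_k\to\infty,\label{band}\\
\text{the eigenvalues of $\Gamma$ satisfy $\lambda_j=O(u^j)$ for some
$u\in(0,1)$.}\label{eig}
\end{gather}
With suprema over $s\in[0,1]^d$, it asserts that
\begin{align}
\sup_s\,[\E\widehat r(s)-r(s)]^2&\lesssim h^4+\frac{(\log N)^2}{Nw^2\psi^2}+\psi^2,\label{B}\\
\sup_s\Var\widehat r(s)&\lesssim\frac{\log N}{Nh^d}.\label{V}
\end{align}
The following version is valid for all penalties.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a5}--\ref{a8} hold with $\theta>2d$, and
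assume \eqref{band}. Put $q=2$ if $r$ has a Lipschitz gradient, and
$q=\min(\beta,1)$ otherwise.
\begin{enumerate}
\item[(i)] Under \eqref{eig},
\[
\sup_s\,[\E\widehat r(s)-r(s)]^2\lesssim h^{2q}+\frac{\log N}{Nw^2\psi^2}.
\]
\item[(ii)] We have
\[
\sup_s\Var\widehat r(s)\lesssim\frac{\kappa}{Nh^d}\Big(1+\frac1{N\mu^2}\Big),
\qquad \kappa\lesssim1+\Big(\int_0^1\phi\Big)^2\frac w\psi .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c1}
In the setting of Theorem \ref{t2}, the bound \eqref{B} holds if \eqref{eig}
holds and $r$ has a Lipschitz gradient. The bound \eqref{V} holds in each of
the following cases, and in the first two its logarithm can be deleted:
\begin{enumerate}
\item[(a)] $N\mu^2\to\infty$ and $\|\widehat\gamma\|_G=O_p(1)$;
\item[(b)] $N\mu^2\gtrsim1$ and $\int_0^1\phi=0$;
\item[(c)] $N\mu^2\gtrsim1$ and $w\lesssim\psi\log N$.
\end{enumerate}
\end{corollary}

\begin{remark}\rm
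The argument of \cite{BPN} already relies on such conditions. Its proof of
\eqref{B} expands $r$ to second order, although Assumption \ref{a1} provides
no second derivative. (Under the literal reading with constant $r$, Corollary
\ref{c1} gives \eqref{B} with nothing added.) Its proof of \eqref{V} invokes
its Lemma 4, which claims $\|\widehat\gamma-\gamma\|_G=O_p(1)$. The Markov
bound offered for that lemma needs $Nw^2\psi^2\gtrsim(\log N)^2$, and this
implies $N\mu^2\to\infty$. So case (a) covers every situation in which that
argument could apply.
\end{remark}

\section{Three counterexamples}\label{s4}

The examples below are not needed for the theorems. They show that none of
the three added conditions (on $r$, on $\widehat\gamma$ and on $\mu$) can
simply be dropped. We verify them in Section \ref{ver}.

Take $d=2$, $n_1=n_2=n$, $s=(\frac12,\frac12)$, $\gamma=0$, and Gaussian
noise with $\sigma=1$ and $a=3$. Each example satisfies Assumptions
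\ref{a1}--\ref{a8} with $\theta=7$, as well as \eqref{band} and \eqref{eig}.
In the last two, $(X_i,Y_i)$ is strictly stationary.

The first two examples use $\phi\equiv1$ and the following design. For
$k\ge1$ let $p_k=4^{-7k}$, and let $(\chi_{k,i})_i$ be independent fair
signs. Tile $\Z^2$ by squares of side $4^k$, with a uniform random shift. Let
$(\zeta_{k,i})_i$ be constant on each tile, the tile values being independent
and equal to $1,-1,0$ with probabilities $p_k/2,\,p_k/2,\,1-p_k$. All these
fields are independent. Omitting the site index, set
\begin{gather*}
X=z_0+\sum_{k\ge1}z_kf_k,\qquad f_k(t)=\frac{\sqrt2\cos k\pi t}{k\pi},\\
z_0=\sum_{k\ge1}2^{-k}\chi_k,\qquad z_k=2^{-k}(\sqrt{p_k}\,\chi_k+\zeta_k).
\end{gather*}

\begin{example}\label{e1}\rm
Let $r(x)=|x_1-\frac12|^{3/2}$, $h=1/\log N$ and $w=\psi=N^{-1/8}$. The
squared bias has order $h^3$, so \eqref{B} fails.
\end{example}

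\begin{example}\label{e2}\rm
Let $r=0$, and take the tuning recommended in \cite[Remark 2]{BPN}:
$h=N^{-1/6}$, $\psi=N^{-1/3}(\log N)^{1/2}$, $w=(\log N)^{-1/2}$. Then
\[
Nh^2\Var\widehat r(s)\gtrsim N^{1/25}/\log N .
\]
So \eqref{V} fails although $N\mu^2\to\infty$. By Corollary \ref{c1}(a),
Lemma 4 of \cite{BPN} fails too.
\end{example}

\begin{example}\label{e3}\rm
Let $(e_k)$ be an orthonormal basis of $H$, $\phi=e_1$ and $h=N^{-1/6}$. Let
$X_i=\sum_k\varrho_k(B_{k,i}-1/N_k)e_k$, where the $B_{k,i}$ are independent
Bernoulli variables with means $1/N_k$. For suitable $0<\varrho_k\le2^{-k}$,
$N_k$ and $w=\psi\to0$, the variance does not tend to $0$ for at least one of
the trends $r\equiv0$, $r\equiv1$. So \eqref{V} fails although $\kappa$ is
bounded.
\end{example}

\section{Discussion}\label{s5}

For its first theorem, \cite{BPN} works coordinate by coordinate, separates
near from distant pairs of sites, and truncates the spectrum; only
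$\Gamma_\n$ is treated explicitly. For the second, it imports perturbation
bounds for Schur complements from \cite{MP,BDN} and splits further double
sums of covariances. Here the mixing condition is used once, in Lemma
\ref{l1}, and the perturbation bounds are replaced by the two linear
identities \eqref{normal}.

The main change is to compare the slope estimators with
$(\bar\phi,\bar\gamma)$ instead of $(\phi,\gamma)$. As $X_i$ is centered, a
nonrandom error in the slopes does not bias $\widehat r$, so neither
consistency nor Assumptions \ref{a2}--\ref{a4} are needed. This also avoids a
real obstacle. Since $\Gamma'=\Gamma D^*$ and $\Gamma''=D\Gamma D^*$, the
operator $\Gamma''-\Gamma'^*\Gamma^{-1}\Gamma'$, which \cite{BPN} inverts to
identify $\gamma$, is zero. We make no claim about the corollaries of
\cite{BPN} on slope estimation and prediction.

The tools are not new. Inequality \eqref{cond} is, up to its constant, a case
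of the covariance inequality of Dehling and Philipp \cite{DP}; we derive it
by the Gaussian sign argument known from Grothendieck's inequality (see
\cite{Rietz}). The telescoping in Lemma \ref{l1} follows the method of Rio
\cite{Rio} and Dedecker \cite{Ded} for real variables; see \cite{DM,BCZ} for
related moment bounds. Centering at the population ridge solution and using
an effective dimension are standard in ridge regression \cite{HKZ}. Lemma
\ref{l2} is the usual description of local polynomial weights
\cite[Section 1.6]{Tsy}.

\section{Proofs of asymptotic results}\label{s6}

The proofs of the theorems quote one fact about mixing, Ibragimov's
inequality \cite{Ibr}: if two real variables are bounded by $1$ and the
$\sigma$-fields they generate have strong mixing coefficient $\alpha$, then
their covariance is at most $4\alpha$ in absolute value.

\subsection{Technical lemmas}

\begin{lemma}\label{l1}
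Let Assumption \ref{a5} hold with $\theta>2d$. Let $U_i$ be centered,
$\sigma(X_i)$-measurable elements of a separable Hilbert space, with
$\|U_i\|\le1$. Then, uniformly over real weights $\ell_i$,
\[
\Big(\E\Big\|\sum_{i\in\mathcal I_\n}\ell_iU_i\Big\|^4\Big)^{1/2}
\lesssim\sum_{i\in\mathcal I_\n}\ell_i^2 .
\]
\end{lemma}

\noindent\textit{Proof.} Let $\cF_{i,m}=\sigma(X_j:\|j-i\|\ge m)$. We first
show that, for $m\ge1$,
\begin{equation}\label{cond}
\E\|\E(U_i\mid\cF_{i,m})\|^2\le2\pi\,\alpha_{1,\infty}(m).
\end{equation}
By projection and monotone convergence we may assume that the space is
finite-dimensional. Let $\nu$ be its standard Gaussian measure, and put
$\xi_g=\|U_i\|\operatorname{sign}\ip g{U_i}$ and
$\xi_g^*=\E(\xi_g\mid\cF_{i,m})$. Rotation invariance gives
$\int g\,\xi_g\,d\nu(g)=\sqrt{2/\pi}\,U_i$, and hence
\[
\int g\,(\xi^*_g-\E\xi_g)\,d\nu(g)=\sqrt{2/\pi}\;\E(U_i\mid\cF_{i,m}).
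\]
The coordinates of $g$ are orthonormal in $L^2(\nu)$. By Bessel's inequality,
the left side of \eqref{cond} is therefore at most
$\frac\pi2\int\Var\xi_g^*\,d\nu(g)$. Finally
$\Var\xi_g^*=\operatorname{Cov}(\xi_g,\xi_g^*)\le4\alpha_{1,\infty}(m)$,
which proves \eqref{cond}.

Now choose $J\subset\mathcal I_\n$ so that $S=\sum_{j\in J}\ell_jU_j$ has the
largest fourth moment, say $M^4$. Let $S_{i,m}$ be the part of this sum with
$\|j-i\|\ge m$; it is $\cF_{i,m}$-measurable. The map $F(x)=\|x\|^2x$
satisfies $\|F(x)-F(y)\|\le3(\|x\|^2+\|y\|^2)\|x-y\|$. Telescoping, and then
using the Cauchy--Schwarz inequality, \eqref{cond} and the maximality of $M$,
we get
\begin{align*}
M^4=\sum_{i\in J}\ell_i\,\E\ip{U_i}{F(S)}
&=\sum_{i\in J}\sum_{m\ge0}\ell_i\,
\E\ip{\E(U_i\mid\cF_{i,m})}{F(S_{i,m})-F(S_{i,m+1})}\\
&\lesssim M^2\sum_{i,j}|\ell_i\ell_j|\,(1+\|i-j\|)^{-\theta/2}
\lesssim M^2\sum_i\ell_i^2 .
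\end{align*}
The last step uses $2|\ell_i\ell_j|\le\ell_i^2+\ell_j^2$ and $\theta/2>d$.
\hfill$\square$

\begin{lemma}\label{l2}
Under Assumption \ref{a8} and \eqref{band}, for large $\n$ and all
$s\in[0,1]^d$ we have $\widehat r(s)=\sum_i\ell_iT_i$. The weights $\ell_i$
are nonrandom, vanish when $\|t_i-s\|>h$, and satisfy
\[
\sum_i\ell_i=1,\quad\sum_i\ell_i(t_i-s)=0,\quad
\sum_i|\ell_i|\lesssim1,\quad\sum_i\ell_i^2\lesssim\frac1{Nh^d}.
\]
\end{lemma}

\noindent\textit{Proof.} Put $x_i=(t_i-s)/h$, $z(x)=(1,x^T)^T$ and
$A=(Nh^d)^{-1}\sum_iK(x_i)z(x_i)z(x_i)^T$. For $h\le\frac12$, one of the
$2^d$ orthants $O$ of $[-1,1]^d$ has $s+hO\subset[0,1]^d$. The terms of $A$
with $x_i\in O$ form a Riemann sum, which approximates the positive definite
matrix $\int_OKzz^T$ uniformly in $s$. The other terms are positive
semidefinite, so $\|A^{-1}\|\lesssim1$. The least squares weights are
$\ell_i=(Nh^d)^{-1}K(x_i)z(x_i)^TA^{-1}z(0)$. They satisfy
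$\sum_i\ell_iz(x_i)=z(0)$ and $|\ell_i|\lesssim(Nh^d)^{-1}$, and only
$O(Nh^d)$ of them are nonzero. \hfill$\square$

\subsection{Proof of Theorem \ref{t1}}

By \eqref{model},
\begin{align*}
\cC_\n-\cC&=\sum_iN^{-1}(V_i\otimes V_i-\cC),\\
\cD_\n-\cD&=\sum_ic_i(V_i\otimes V_i-\cC)b_0+\sum_ic_i(r(t_i)+\epsilon_i)V_i .
\end{align*}
Put $\eta=\|\cC_\n-\cC\|_{\mathcal{HS}}+\|\cD_\n-\cD\|$ and
$v=1+N^{-1}\sum_i(r(t_i)+\epsilon_i)^2$, so that $\E v\lesssim1$. Given the
noise, each of the three sums is a weighted sum of bounded centered functions
of the $X_i$, and its squared weights add up to $O(v/N)$. Lemma \ref{l1}
yields
\begin{equation}\label{eta}
\E(\eta^4\mid\epsilon)^{1/2}\lesssim v/N,\qquad\text{hence}\qquad
\E\eta^2\lesssim1/N .
\end{equation}
Both norms of $\Lambda_\n-\Lambda$ are at most $\eta$, so Markov's inequality
completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}}

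For each of the two choices of $P$ in \eqref{ridge}, write
$\delta=\widehat b-b$. With the weights of Lemma \ref{l2}, put
$\bar V=\sum_i\ell_iV_i$. Then
\begin{equation}\label{dec}
\widehat r(s)=\sum_i\ell_ir(t_i)+\sum_i\ell_i\epsilon_i
+\ip{(\phi-\bar\phi,\gamma-\bar\gamma)}{\bar V}-\sum_P\ip{P\delta}{\bar V}.
\end{equation}
From \eqref{ridge} we have
\begin{equation}\label{normal}
\begin{aligned}
(\cC+R)\delta&=\cD_\n-\cD-(\cC_\n-\cC)\widehat b,\\
(\cC_\n+R)\delta&=\cD_\n-\cD-(\cC_\n-\cC)b .
\end{aligned}
\end{equation}
The first identity will give the bias and the second the variance, each
through the inequality $\ip\delta{A\delta}\le\|A\delta\|^2/\mu$, valid for
$A\ge\mu I$.

We first bound $\widehat b$ and $b$. The vector $\widehat b$ minimizes
$N^{-1}\sum_i(Nc_iY_i-\ip x{V_i})^2+\ip x{Rx}$. Comparison with $x=0$ gives
$\|\widehat b\|^2\lesssim v/\mu$. Likewise $b$ minimizes
$\E\ip{b_0-x}{V_i}^2+\ip x{Rx}$, so
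\[
\psi\|Pb\|^2+w\|Qb\|^2\le\psi\|Px\|^2+w\|Qx\|^2
\quad\text{whenever }\ip x{V_i}=\ip{b_0}{V_i}\text{ a.s.}
\]
One such $x$ is $(\phi+D^*\gamma,0)$. By integration by parts, another is
$(\phi_0,\gamma+\phi'-\Phi)$, where $\phi_0$ is the constant $\int_0^1\phi$
and $\Phi(t)=\int_0^t(\phi-\phi_0)$. Therefore
\begin{equation}\label{size}
\|\bar\phi\|_H\lesssim1,\qquad\kappa\lesssim1+\phi_0^2\,w/\psi,\qquad
\|b\|^2\lesssim\kappa+\psi/w\lesssim1/\mu .
\end{equation}

\noindent(i) By Lemma \ref{l2}, and Taylor's formula when $q=2$, the first
term of \eqref{dec} is $r(s)+O(h^q)$. The next two terms are centered. Since
$\sum_i|\ell_i|\lesssim1$, it remains to prove that, uniformly in $i$,
\begin{equation}\label{site}
\big(\E|\ip{P\delta}{V_i}|\big)^2\lesssim\frac{\log N}{Nw^2\psi^2}.
\end{equation}
The variable $v$ is independent of $\cC_\n$. So the first identity in
\eqref{normal}, the bound on $\widehat b$ and \eqref{eta} give
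\begin{equation}\label{energy}
\E\ip\delta{(\cC+R)\delta}\lesssim\frac1{N\mu^2}.
\end{equation}
Let $B=\cC+N^{-1}I$. As $\E\|\delta\|^2\lesssim1/\mu$, the bound
\eqref{energy} also holds for $\E\ip\delta{B\delta}$. The map $x\mapsto(x,x')$
has norm at most $\sqrt2$, so the $j$-th eigenvalue of $\cC$ is at most
$2\lambda_j$. By the Cauchy--Schwarz inequality and \eqref{eig},
\[
\big(\E|\ip\delta{V_i}|\big)^2\le\E\ip\delta{B\delta}\,\operatorname{tr}(B^{-1}\cC)
\lesssim\frac1{N\mu^2}\sum_j\min(1,2N\lambda_j)\lesssim\frac{\log N}{N\mu^2}.
\]
Let $\bar\mu=\max(w,\psi)$. By \eqref{energy}, whichever of $P\delta$ and
$Q\delta$ carries the penalty $\bar\mu$ has mean square norm
$O(1/(N\mu^2\bar\mu))$. Since $P\delta=\delta-Q\delta$ and $V_i$ is bounded,
in either case the left side of \eqref{site} is
$O((\log N+1/\bar\mu)/(N\mu^2))$. This proves \eqref{site}, because
$\mu\bar\mu=w\psi$ and $\bar\mu\le1$.

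\medskip
\noindent(ii) By Assumption \ref{a7} and Lemmas \ref{l1} and \ref{l2}, both
$\E(\sum_i\ell_i\epsilon_i)^2$ and $(\E\|\bar V\|^4)^{1/2}$ are
$O(1/(Nh^d))$. So the two centered terms of \eqref{dec} have variance
$O(\kappa/(Nh^d))$. The second identity in \eqref{normal} gives
$\psi\|P\delta\|^2\le\eta^2(1+\|b\|)^2/\mu$. By \eqref{size},
\begin{equation}\label{delta}
\|P\delta\|^2\lesssim\kappa\,\eta^2/\mu^2 .
\end{equation}
Apply the Cauchy--Schwarz inequality conditionally on the noise, of which
$\bar V$ is independent. With \eqref{eta} this gives
\begin{equation}\label{rem}
\E\ip{P\delta}{\bar V}^2\lesssim\frac\kappa{\mu^2}\,\frac{\E v}N\,
(\E\|\bar V\|^4)^{1/2}\lesssim\frac\kappa{N\mu^2}\cdot\frac1{Nh^d},
\end{equation}
and (ii) follows. \hfill$\square$

\medskip
\noindent\textit{Proof of Corollary \ref{c1}.} Only case (a) is not a direct
substitution. There, \eqref{eta} and \eqref{delta} give
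$\E\|\widehat\gamma-\bar\gamma\|_G^2=o(\kappa)$. Thus
$\|\bar\gamma\|_G\le O_p(1)+o_p(\sqrt\kappa)$, which forces $\kappa=O(1)$.
\hfill$\square$

\subsection{Verification of the counterexamples}\label{ver}

\noindent\textit{The assumptions.} Since $\sum_{j\ne0}e^{-3\|j\|}<\frac12$ on
$\Z^2$, the prescribed noise covariance is at least $\frac12I$ on
$\ell^2(\Z^2)$. So the Gaussian field exists, and the correlation of
$\epsilon_0$ with any linear combination of the $\epsilon_j$, $\|j\|\ge m$,
is at most $(2\sum_{\|j\|\ge m}e^{-6\|j\|})^{1/2}$. For jointly Gaussian
families, the largest linear correlation bounds the strong mixing coefficient
\cite{KR}. Mixing coefficients are subadditive when independent fields are
combined \cite[Section 5]{Bra}. Hence Assumption \ref{a5} need only be
checked for $(X_i)$. In Example \ref{e3} the $X_i$ are independent and
bounded, $\Gamma$ is diagonal with entries in $(0,4^{-k}]$, and $D^*$ is
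injective, so all the assumptions hold.

In the other design, replace $\zeta_{k,i}$ by $0$ for all $k$ with $4^k>m$.
This changes $X_i$ with probability $O(m^{-7})$ and makes it independent of
$\cF_{i,m}$, so $\theta=7$ is admissible. The functions $1,f_1,f_2,\dots$
form an orthogonal basis of $H$, with $\nu_k:=\|f_k\|_H^2\in[1,2]$, and the
$f_k'$ form an orthonormal basis of $G$. The bound $|z_k|\le2^{1-k}$ gives
Assumption \ref{a6} and \eqref{eig}. The variable
$W=2(\chi_1-\zeta_1/\sqrt{p_1})$ satisfies $\E(WX)=1=\phi$. Hence
$|\ip\phi f_H|\lesssim\|\Gamma^{1/2}f\|_H$ for all $f$, which gives
Assumption \ref{a4}. It also shows that $\Gamma f=0$ forces $\ip f1_H=0$.
Assumption \ref{a2} follows, because $z_1,z_2,\dots$ are independent and
nondegenerate.

\medskip
\noindent\textit{Example \ref{e1}.} By symmetry,
$\ell_i=K(x_i)/\sum_jK(x_j)$. So
$\sum_i\ell_ir(t_i)\sim h^{3/2}\int|x_1|^{3/2}K(x)\,dx$, while $r(s)=0$. By
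\eqref{site}, the remaining terms of \eqref{dec} have mean $o(h^{3/2})$. The
right side of \eqref{B} is $O(h^4)$.

\medskip
\noindent\textit{Example \ref{e2}.} Here
$\kappa/(N\mu^2)\lesssim w/(N\psi^3)\to0$. By \eqref{dec}, \eqref{size} and
\eqref{rem}, $\widehat r(s)$ equals $-\sum_i\ell_i\ip{\bar\gamma}{X_i'}_G$
up to a term of mean square $O(1/(Nh^2))$.

Let $P$ project onto $G$. Write $b=(y_0+\sum_ky_kf_k,\ \sum_kg_kf_k')$ and
$\xi=z_0-\ip b{(X,X')}$. The equation $(\cC+R)b=\cD$ says that
$wy_0=\E(\xi z_0)$ and $wy_k=\psi g_k=\E(\xi z_k)$. With
$\tau_k=1+\nu_k\psi/w$, its solution satisfies
\[
g_k=\frac{(1-y_0)\,\E(z_0z_k)}{\psi+\tau_k\E z_k^2},\qquad
1-y_0=\frac w{w+\rho},\qquad
\rho=\E z_0^2-\sum_{k\ge1}\frac{\tau_k(\E z_0z_k)^2}{\psi+\tau_k\E z_k^2}.
\]
Bessel's inequality gives $0\le\rho\le\frac13$, so $1-y_0\ge w$ for large
$N$. Choose $k$ with $4^k\asymp N^{1/25}$. Then
$\E(z_0z_k)=4^{-k}\sqrt{p_k}$, $\tau_k\to1$, and
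$\E z_k^2=2\cdot4^{-k}p_k\asymp N^{-8/25}$ dominates $\psi$. Thus
$g_k\gtrsim w/\sqrt{p_k}$.

The weights $\ell_i$ sum to $1$ and are supported on $O(Nh^2/16^k)$ tiles of
side $4^k$. Conditioning on the shift and applying the Cauchy--Schwarz
inequality to the sums over tiles, we get
$\Var\sum_i\ell_i\zeta_{k,i}\gtrsim p_k16^k/(Nh^2)$. By independence of the
fields,
\[
\Var\sum_i\ell_i\ip{\bar\gamma}{X_i'}_G\ \ge\ g_k^2\,4^{-k}\Var\sum_i\ell_i\zeta_{k,i}
\ \gtrsim\ \frac{w^24^k}{Nh^2}\ \asymp\ \frac{N^{1/25}}{Nh^2\log N}.
\]

\noindent\textit{Example \ref{e3}.} Since $w=\psi$, the two ridge problems
coincide. By linearity, changing $r\equiv0$ to $r\equiv1$ adds
$1-\ell^T\widehat y$ to $\widehat r(s)$, where $\widehat y\in\R^N$ is the
vector of ridge fitted values for the response $y=(Nc_i)_i$. It suffices to
keep $\Var(\ell^T\widehat y)$ away from $0$ along the sample sizes $N=N_k$.
We choose these inductively among the perfect squares.

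At stage $k$, fix $\varrho_k>0$ within the bounds set at earlier stages, and
provisionally put $\varrho_j=0$ for $j>k$. As $\psi\downarrow0$,
$\widehat y$ tends to $\Pi y$, where $\Pi$ is the orthogonal projection onto
the span of the columns $(B_{j,i}-1/N_j)_i$, $j\le k$. Now let
$N=N_k\to\infty$. Then $\|\ell\|_2^2\,\|y-\mathbf 1\|_2^2\lesssim n/(Nh^2)\to0$,
so $\ell^T\Pi y=\ell^T\Pi\mathbf 1+o(1)$. Each of the following events has
probability tending to $1/e$.
\begin{itemize}
\item No $B_{k,i}$ equals $1$. Then column $k$ is constant, and
$\ell^T\Pi\mathbf 1=1$.
\item Exactly one $B_{k,i}$ equals $1$. Then column $k$ is orthogonal to
$\mathbf 1$. After normalizing the $k$ columns, their Gram matrix tends in
probability to the identity, and their inner products with $\mathbf 1$ are
$O_p(1)$. Hence $\ell^T\Pi\mathbf 1=O_p(\|\ell\|_2)=o_p(1)$.
\end{itemize}
Choose $N_k$ large, and then $\psi\le1/k$ small at this sample size, so that
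$\{\ell^T\widehat y>\frac34\}$ and $\{\ell^T\widehat y<\frac14\}$ both have
probability at least $\frac14$. For fixed $N$ and $\psi$, $\widehat y$ is
uniformly continuous in the bounded curves $X_i$. So requiring
$\sum_{j>k}\varrho_j$ to be small enough changes $\ell^T\widehat y$ by less
than $\frac18$, whatever the later $N_j$ are. This completes the induction.
\hfill$\square$

\end{document}
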